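\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\FAR}{\mathrm{FAR}}
\newcommand{\CCR}{\mathrm{CCR}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Var}{\operatorname{Var}}

\title{\textbf{Twice as Many Classes as Dimensions: The Cross-Polytope Is the Optimal Prototype Code for Gaussian Open-Set Recognition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

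\begin{abstract}
Prototype methods for open-set recognition (OSR) place $C$ class centers on a sphere in $\R^d$. For Gaussian features, the regular simplex was recently shown to be the best placement, but it exists only when $d\ge C-1$. Below that dimension, we know of no optimal placement that has been identified for any $d\ge4$.

We determine the optimum for $C=2d$ in every dimension. Our main result is that any $2d$ unit vectors $u_j\in\R^d$ and a standard Gaussian vector $g$ satisfy
\[
\Prob\Bigl(\max_j\langle u_j,g\rangle\le t\Bigr)\ge(2\Phi(t)-1)^d\qquad(t>0),
\]
with equality only for the regular cross-polytope. This is the equal-threshold \v{S}id\'ak--Khatri inequality with central symmetry replaced by a dimension count. It is the sharp case of an explicit bound that holds for all $C$ and $d$.

It follows that the cross-polytope uniquely maximizes the correct-classification rate, over all equal-norm codes and all scoring rules, at every positive false-acceptance level and every noise level. In particular, biorthogonal signals are optimal among equal-energy signals for the Gaussian channel at every signal-to-noise ratio. We also obtain two geometric results: the regular cross-polytope has the largest mean width among polytopes with $2d$ vertices in the unit ball, and the cube has the least surface area among polytopes with $2d$ facets and given volume.
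\end{abstract}

%% ============================================================
\section{Introduction}\label{sec:intro}

An open-set classifier must label inputs from its $C$ training classes and refuse all others \cite{scheirer}. Its quality is summarized by the open-set classification rate (OSCR) curve, which plots the correct-classification rate (CCR) on known inputs against the false-acceptance rate (FAR) on unknown ones \cite{dhamija}. A designer who uses fixed prototypes makes two choices that affect this curve: where to put the prototypes, and how to score a feature against them.

\textbf{Prototypes below the simplex dimension.}
Neural collapse \cite{papyan} suggests the vertices of a regular simplex, which need $d\ge C-1$. Sharma and Mourya \cite{sm} studied OSR without this restriction. They showed that balanced equal-norm codes keep a tractable acceptance geometry in every dimension, and they used harmonic codes as a concrete family. Their experiments show that performance depends heavily on the scorer. They left open which code is best for a given pair $(C,d)$.

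\textbf{The theory gap.}
For $d\ge C-1$ and Gaussian features, Mulgund's resolution of the weak simplex conjecture \cite{mulgund1} and its sequel \cite{mulgund2} show that the simplex is optimal. Those bounds depend on $C$ alone and are not attained when $d<C-1$ \cite{su}. This leaves the regime of \cite{sm} open:
\emph{When the simplex does not fit, is any one code best at all operating points, whatever scorer is used?}

\textbf{Our contributions.}
We answer this question for $C=2d$ and give a converse bound for every $C$.

\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item \textbf{A sharp dimension-dependent Gaussian bound (Section~\ref{sec:bound}).}
We bound from below the Gaussian measure of an intersection of $C$ half-spaces tangent to a centered ball in $\R^d$. Equality holds exactly for the cube (Theorem~\ref{thm:main}). No balance, symmetry or tight-frame condition is assumed.

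\item \textbf{The optimal code and the optimal OSCR curve (Section~\ref{sec:osr}).}
For $C=2d$ we compute the best OSCR curve over all codes and scorers. Only the cross-polytope attains it, at any positive FAR (Theorem~\ref{thm:osr}). Its endpoint gives the optimality of biorthogonal signaling (Corollary~\ref{cor:bi}).

\item \textbf{Geometric and practical corollaries (Section~\ref{sec:cor}).}
We solve the mean-width problem for $2d$ vertices and the isoperimetric problem for $2d$ facets. We also show that the harmonic code of \cite{sm} is strictly suboptimal for $C=2d\ge6$, and that for even $d$ a change of frequencies makes it optimal.
\end{enumerate}

\paragraph{Summary of the argument.}
Fix a threshold and take a code that minimizes the Gaussian measure of the rejected polyhedron. Stationarity expresses the first two moments of the rejected features through the Gaussian masses of the facets. The dimension then enters through one matrix trace. A sharp one-dimensional inequality bounds each facet mass by the same two moments. Summing over the facets gives a differential inequality in the threshold, which we integrate from infinity.

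\textbf{Paper structure.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:bound}--\ref{sec:cor} contain the results, and Section~\ref{sec:conclusion} states their limits. The two main lemmas are proved in full in the Appendix.

%% ============================================================
\section{Related Work}\label{sec:related}

\textbf{Prototype geometry.}
Cross-polytope classifiers have been used in practice \cite{pernici}. Among $2d$-point codes, the cross-polytope maximizes the minimum distance \cite{rankin} and minimizes every completely monotone pair energy \cite{ck}. Alcala et al.\ \cite{alcala} characterize neural collapse for $d+2\le C\le2d$ in the zero-temperature limit. These results concern margins and pair energies. They do not order error probabilities at a fixed noise level, which depend on all prototypes jointly.

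\textbf{Signal design and Gaussian maxima.}
The reduction of decoding probability to a Gaussian maximum goes back to Balakrishnan \cite{bala}. Weber \cite{weber} studied the problem under a dimension constraint, including biorthogonal signals. In dimensions two and three, optimality of the cross-polytope follows from classical convexity arguments and Fejes T\'oth's moment theorem \cite{ft}. Landau and Slepian \cite{ls} proposed an extension of that method, but it does not hold in higher dimensions \cite{farber}.

The simplex case was settled in 2026 \cite{mulgund1,su,mulgund2}, as was its spherical version \cite{caps}. The closest work is \cite{mulgund2}. It proves stochastic domination of Gaussian maxima by the simplex and deduces optimal identification under a false-alarm constraint. Our passage from Theorem~\ref{thm:main} to Theorem~\ref{thm:osr} follows that deduction. The proof of Theorem~\ref{thm:main} uses none of the simplex results.

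\textbf{Convex geometry.}
For a code made of $d$ antipodal pairs, our inequality is a case of the theorem of \v{S}id\'ak \cite{sidak} and Khatri \cite{khatri}. That theorem also gives the centrally symmetric case of our mean-width result; see \cite{klz}. For $d=3$, both of our geometric corollaries are classical \cite{ft}. We have not found the unrestricted statements in the literature for any $d\ge4$.

Three ingredients of our proof are standard in kind. Facets of extremal polytopes touch the inscribed ball at their centroids, as in the classical isoperimetric problem \cite{ft}, and extremality yields moment identities \cite{gm}. Extremal problems for log-concave densities reduce to truncated log-affine ones \cite{fg}. The variance comparison in Lemma~\ref{lem:var} is a simple case of the GHS inequality \cite{emn}. The new steps are the endpoint inequality of Lemma~\ref{lem:endpoint} and its combination with the moment identities in Proposition~\ref{prop:hazard}.

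%% ============================================================
\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $g$ be a standard Gaussian vector in $\R^d$, with density $\phi_d$. For $t>0$ put
\begin{equation}\label{eq:constants}
p(t):=2\Phi(t)-1,\qquad a_0(t):=\frac{\phi(t)}{p(t)},\qquad v_0(t):=1-2t\,a_0(t),\qquad \kappa(t):=\int_t^\infty a_0(x)v_0(x)\,dx .
\end{equation}
Let $\rho_0:=\phi\,\mathbf 1_{[-t,t]}/p(t)$ be the normal density conditioned on $[-t,t]$. Then $a_0=\rho_0(t)$, and integration by parts shows that $v_0$ is the variance of $\rho_0$. Hence $0<v_0(t)<t^2$, and $v_0$ is increasing. Since $a_0v_0\le t/2$, the value $\kappa(0)$ is finite.

\begin{assumption}[A1: Equal-norm code]
Let $d\ge2$ and $C\ge1$. The prototypes are $s_j=Ru_j$ for $j=1,\dots,C$, where $R>0$ and the $u_j\in\R^d$ are unit vectors. Repetitions are allowed. We write
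\[
M_u:=\max_j\langle u_j,g\rangle,\qquad F_u(t):=\Prob(M_u\le t).
\]
The code is a \emph{cross-polytope} if $C=2d$ and $\{u_j\}=\{\pm e_1,\dots,\pm e_d\}$ for an orthonormal basis $(e_i)$.
\end{assumption}

\begin{assumption}[A2: Gaussian features]
The label $Y$ is uniform on $\{1,\dots,C\}$, and a known feature has law $Z\mid Y=j\sim N(s_j,\sigma^2I)$. An unknown feature carries no class signal: $Z_U\sim N(0,\sigma^2I)$. We set $\beta:=R/\sigma>0$.
\end{assumption}

\begin{assumption}[A3: Arbitrary scorer]
A rule is a family of measurable maps $\psi_j:\R^d\to[0,1]$ with $\psi:=\sum_j\psi_j\le1$. On input $z$ it outputs label $j$ with probability $\psi_j(z)$ and rejects otherwise. Its operating point is
\[
\CCR:=\E\,\psi_Y(Z),\qquad \FAR:=\E\,\psi(Z_U).
\]
\end{assumption}

The unknown law in A2 is a case of the radial-isotropic model of \cite{sm}. A3 includes every score computed from the feature, such as ratio, distance and logit scores. Section~\ref{sec:bound} uses only A1.

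%% ============================================================
\section{A Sharp Bound for Prototype Maxima}\label{sec:bound}

\begin{theorem}[Dimension-dependent Gaussian bound]\label{thm:main}
Under A1, for every $t>0$,
\begin{equation}\label{eq:main}
F_u(t)\ \ge\ B_{C,d}(t):=p(t)^d\exp\bigl(-(C-2d)\kappa(t)\bigr).
\end{equation}
In particular, $F_u(t)\ge(2\Phi(t)-1)^d$ when $C=2d$. A cross-polytope gives equality in \eqref{eq:main} for every $t>0$. Every other code gives strict inequality for every $t>0$.
\end{theorem}

\textbf{Key point:} the dimension constraint is essential. A regular simplex with $2d$ vertices lies in $\R^{2d-1}$ and has $F_u(t)=O(t^{2d-1})$ as $t\to0$, which is far below $p(t)^d$.

Call a probability density $\rho$ on $\R$ \emph{$t$-admissible} if $\rho=0$ on $(t,\infty)$, $\rho(t)>0$, and $\rho/\phi$ is log-concave. Such a density is log-concave, so all its moments are finite.

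\begin{lemma}[Moment identities at a minimizer]\label{lem:moments}
For every code, $F_u$ is positive and continuously differentiable on $(0,\infty)$. Fix $t>0$, and let $u$ minimize $F_u(t)$ over $(S^{d-1})^C$. List its distinct vectors as $u_1,\dots,u_n$. Let $W$ be $g$ conditioned on
\[
P:=\{z:\langle u_j,z\rangle\le t\text{ for all }j\}.
\]
Then each $u_j$ is the outer normal of a facet of $P$, and $X_j:=\langle u_j,W\rangle$ has a $t$-admissible density $\rho_j$. With $a_j:=\rho_j(t)$ and $A:=\sum_{j\le n}a_ju_ju_j^{\top}$,
\begin{equation}\label{eq:moments}
\frac{F_u'(t)}{F_u(t)}=\sum_{j\le n}a_j,\qquad \E W=-\sum_{j\le n}a_ju_j,\qquad \E WW^{\top}=I-tA .
\end{equation}
\end{lemma}

\begin{proof}[Proof sketch]
Rotating one normal shows that the Gaussian centroid of its facet is the tangent point $tu_j$. The divergence theorem then gives the moments. The full proof is in Appendix~\ref{app:moments}.
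\end{proof}

\begin{lemma}[Endpoint inequality]\label{lem:endpoint}
Let $t>0$, and let $X$ have a $t$-admissible density $\rho$. Then
\begin{equation}\label{eq:endpoint}
\rho(t)\,\bigl(2v_0-\E[X(X+t)]\bigr)\le a_0v_0 .
\end{equation}
If equality holds, then $\rho(t)=a_0$ and $\rho=\rho_0$ almost everywhere.
\end{lemma}

\begin{proof}[Proof sketch]
Among admissible densities with a given mean and endpoint value, a shifted normal density truncated to an interval has the least variance. This leaves a two-parameter minimization. Its first-order conditions exclude every minimizer except $\rho_0$. The full proof is in Appendix~\ref{app:endpoint}.
\end{proof}

\begin{proposition}[Differential inequality]\label{prop:hazard}
If $u$ minimizes $F_u(t)$, then
\begin{equation}\label{eq:hazard}
\frac{F_u'(t)}{F_u(t)}\le 2d\,a_0+(C-2d)\,a_0v_0=\frac{B_{C,d}'(t)}{B_{C,d}(t)} .
\end{equation}
Equality forces $u$ to be a cross-polytope.
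\end{proposition}

\begin{proof}
Use the notation of Lemma~\ref{lem:moments}, and put $H:=\sum_ja_j=\tr A$. By \eqref{eq:moments},
\[
\sum_ja_j\E X_j^2=\tr\bigl(A(I-tA)\bigr)=H-t\tr A^2,\qquad \sum_ja_j\E X_j=-\|\E W\|^2 .
\]
Summing \eqref{eq:endpoint} over $j\le n$ therefore gives
\[
(2v_0-1)H+t\tr A^2+t\|\E W\|^2\le n\,a_0v_0 .
\]
From \eqref{eq:constants}, $2v_0-1=1-4ta_0$ and $4t\,d\,a_0^2=2d\,a_0(1-v_0)$. Since $A$ is a $d\times d$ matrix, completing the square in the Frobenius norm yields
\begin{equation}\label{eq:square}
H+t\,\|A-2a_0I\|_F^2+t\,\|\E W\|^2\le 2d\,a_0+(n-2d)\,a_0v_0 .
\end{equation}
As $n\le C$, this proves the inequality in \eqref{eq:hazard}. The identity there follows from $p'/p=2a_0$ and $\kappa'=-a_0v_0$.

Suppose that equality holds. Then $n=C$, $A=2a_0I$, and \eqref{eq:endpoint} is an equality for every $j$. So $a_j=a_0$ for all $j$, which gives $\sum_ju_ju_j^\top=2I$. Taking traces gives $C=2d$.

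Also, each $X_j$ is supported on $[-t,t]$. The polyhedron $P$ is the closure of its interior, so $P=\{z:|\langle u_j,z\rangle|\le t\text{ for all }j\}=-P$. Its facet normals, which are exactly the $u_j$, thus form pairs $\pm e_1,\dots,\pm e_d$. Then $\sum_{i\le d}e_ie_i^\top=I$, so the $e_i$ are orthonormal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By dominated convergence, $F_u(t)$ is jointly continuous on $(S^{d-1})^C\times(0,\infty)$. Hence the minimum in
\[
\Lambda(t):=\min_u\,\log F_u(t)-\log B_{C,d}(t)
\]
is attained, and $\Lambda$ is continuous. The union bound $F_u(t)\ge1-C\Phi(-t)$ shows that $\Lambda(t)\to0$ as $t\to\infty$.

Let $u$ be a minimizer at $t$. Using the same code at $t+\epsilon$ and applying Proposition~\ref{prop:hazard}, we get
\[
\limsup_{\epsilon\downarrow0}\frac{\Lambda(t+\epsilon)-\Lambda(t)}{\epsilon}\le\frac{F_u'(t)}{F_u(t)}-\frac{B_{C,d}'(t)}{B_{C,d}(t)}\le0 .
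\]
A continuous function whose upper right Dini derivative is nowhere positive is nonincreasing. Therefore $\Lambda\ge0$, which is \eqref{eq:main}.

For a cross-polytope, $M_u=\max_i|\langle e_i,g\rangle|$, so $F_u=p^d$. Conversely, suppose that $F_u(t)=B_{C,d}(t)$ for one $t>0$. Then $u$ is a minimizer at $t$. The nonnegative differentiable function $\log F_u-\log B_{C,d}$ vanishes at $t$, so its derivative vanishes there too. Thus \eqref{eq:hazard} is an equality, and $u$ is a cross-polytope.
\end{proof}

%% ============================================================
\section{Scorer-Agnostic Optimality}\label{sec:osr}

Put $\ell(x):=e^{\beta x-\beta^2/2}$. At the feature $z=\sigma g$, the likelihood ratio of class $j$ against the unknown law is $\ell(\langle u_j,g\rangle)$. A good code therefore makes $M_u$ large, and Theorem~\ref{thm:main} limits how large it can be.

\begin{theorem}[Optimal OSCR curve]\label{thm:osr}
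Assume A1--A3. Let $\eta\in(0,1]$, and suppose that $\FAR\le\eta$.

\noindent\textbf{(i) Converse for all $C$ and $d$.} For every $t\ge0$,
\[
\CCR\le\frac1C\Bigl(\eta\,\ell(t)+\int_t^\infty\ell'(x)\bigl(1-B_{C,d}(x)\bigr)\,dx\Bigr).
\]

\noindent\textbf{(ii) Exact optimum for $C=2d$.} Define $t_\eta\ge0$ by $(2\Phi(t_\eta)-1)^d=1-\eta$. Then
\begin{equation}\label{eq:oscr}
\CCR\le\int_{t_\eta}^\infty\phi(x-\beta)\,(2\Phi(x)-1)^{d-1}\,dx .
\end{equation}
A cross-polytope attains \eqref{eq:oscr} with the rule that outputs the nearest prototype when $\max_j\langle u_j,z\rangle>\sigma t_\eta$ and rejects otherwise. For every other code and every rule, \eqref{eq:oscr} is strict.
\end{theorem}

\begin{proof}
Change measure to the unknown law. Since $\ell$ is increasing and $0\le\psi\le1$,
\begin{align*}
C\cdot\CCR=\E\sum_j\psi_j(\sigma g)\,\ell(\langle u_j,g\rangle)
&\le\E\bigl[\psi(\sigma g)\,\ell(M_u)\bigr]\\
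&\le\eta\,\ell(t)+\E\bigl(\ell(M_u)-\ell(t)\bigr)_+\\
&=\eta\,\ell(t)+\int_t^\infty\ell'(x)\bigl(1-F_u(x)\bigr)\,dx .
\end{align*}
Theorem~\ref{thm:main} now gives (i), with strict inequality unless the code is a cross-polytope.

For (ii), take $t=t_\eta$ and integrate by parts:
\[
\eta\,\ell(t_\eta)+\int_{t_\eta}^\infty\ell'\,(1-p^d)\,dx=\int_{t_\eta}^\infty\ell\,(p^d)'\,dx=2d\int_{t_\eta}^\infty\phi(x-\beta)\,p(x)^{d-1}\,dx .
\]
For a cross-polytope, the stated rule has $\FAR=\eta$ and makes each inequality above an equality.
\end{proof}

Taking $\eta=1$ removes the constraint on unknowns and gives the classical signal-design problem.

\begin{corollary}[Biorthogonal signals are optimal]\label{cor:bi}
Consider $2d$ equiprobable signals of equal energy in $\R^d$, sent through additive white Gaussian noise. At every positive signal-to-noise ratio, the biorthogonal set $\{\pm Re_i\}$ maximizes the probability of correct decoding. It is the only maximizer, up to orthogonal maps and relabeling.
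\end{corollary}

\textbf{Interpretation.}
One code is best along the whole OSCR curve, so it can be chosen without knowing the noise level or the target FAR. The optimal scorer has a simple form in the notation of \cite{sm}. Let $d_{\min}^2(z)$ be the squared distance to the nearest prototype, and let $\nu(z)$ be the mean squared distance to the others. For a balanced code,
\[
\nu(z)-d_{\min}^2(z)=\frac{2C}{C-1}\max_j\langle s_j,z\rangle .
\]
Under A2, one should therefore threshold the \emph{difference} of the two quantities whose \emph{ratio} is their score $U_2$.

%% ============================================================
\section{Geometric and Practical Corollaries}\label{sec:cor}

\begin{corollary}[Mean width]\label{cor:width}
Among convex hulls of at most $2d$ points in the unit ball of $\R^d$, the mean width is largest exactly for the regular cross-polytopes inscribed in the unit sphere.
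\end{corollary}

\begin{proof}
The mean width of a compact convex set $K$ equals $c_d\,\E\max_{x\in K}\langle x,g\rangle$ for a constant $c_d>0$. It is strictly monotone under inclusion. Any $K$ as in the statement lies in $K':=\operatorname{conv}\{0,u_1,\dots,u_{2d}\}$ for suitable unit vectors $u_j$. The mean width of $K'$ is $c_d\int_0^\infty(1-F_u(t))\,dt$. By Theorem~\ref{thm:main}, this is largest exactly when $u$ is a cross-polytope.
\end{proof}

\begin{corollary}[Isoperimetry with $2d$ facets]\label{cor:iso}
Let $K\subset\R^d$ be a full-dimensional polytope with at most $2d$ facets and surface area $S(K)$.
\begin{enumerate}[label=(\roman*),leftmargin=1.8em,itemsep=1pt]
\item If $K$ contains a unit ball, then $\vol(K)\ge2^d$.
\item $S(K)\ge2d\,\vol(K)^{(d-1)/d}$.
\end{enumerate}
The cube $[-1,1]^d$ attains both bounds.
\end{corollary}

\begin{proof}
Let $u_1,\dots,u_{2d}$ be the unit facet normals of $K$, repeated if necessary. Put $K_1:=\{z:\langle u_j,z\rangle\le1\text{ for all }j\}$. By Theorem~\ref{thm:main},
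\[
p(t)^d\le\Prob(g\in tK_1)\le(2\pi)^{-d/2}\,t^d\vol(K_1).
\]
Letting $t\to0$ gives $\vol(K_1)\ge2^d$. If $K$ contains a unit ball, then it contains a translate of $K_1$, which proves (i).

For (ii) we use Lindel\"of's reduction. The support function of $K_1$ equals $1$ at each $u_j$, so the mixed volume $V(K,\dots,K,K_1)$ equals $S(K)/d$. By Minkowski's first inequality \cite{schneider}, this mixed volume is at least $\vol(K)^{(d-1)/d}\vol(K_1)^{1/d}$.
\end{proof}

For a set $\mathcal K$ of frequencies, the harmonic code is
\[
u_j=|\mathcal K|^{-1/2}\bigl(\cos(2\pi jk/C),\ \sin(2\pi jk/C)\bigr)_{k\in\mathcal K},
\]
padded with a zero when $d$ is odd. Sharma and Mourya use $\mathcal K=\{1,\dots,\lfloor d/2\rfloor\}$.

\begin{corollary}[Choice of harmonic frequencies]\label{cor:harmonic}
Assume A2 and A3, with $C=2d$ and $d\ge3$. The harmonic code with $\mathcal K=\{1,\dots,\lfloor d/2\rfloor\}$ falls strictly short of \eqref{eq:oscr} for every scorer and every $\eta\in(0,1]$. For even $d$, the code with $\mathcal K=\{1,3,\dots,d-1\}$ is optimal.
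\end{corollary}

\begin{proof}
We have $\langle u_i,u_{i+m}\rangle=|\mathcal K|^{-1}\sum_{k\in\mathcal K}\cos(\pi mk/d)$. For the first set this is positive at $m=1$, so the code is not a cross-polytope. For the second set it equals $\sin(\pi m)/(d\sin(\pi m/d))=0$ when $d\nmid m$, and it equals $-1$ at $m=d$. So the second code is a cross-polytope. Apply Theorem~\ref{thm:osr}(ii).
\end{proof}

\begin{remark}[Heavy-tailed noise]
Corollary~\ref{cor:bi} extends to noise of the form $\xi g$ with an independent random scale $\xi>0$, such as multivariate Student or Cauchy noise. The nearest-prototype decoder is optimal for each value of $\xi$, so the accuracy is an average of Gaussian accuracies.
\end{remark}

%% ============================================================
\section{Conclusion}\label{sec:conclusion}

With $2d$ classes in $d$ dimensions, the cross-polytope takes over the role of the regular simplex. Its Gaussian maximum is stochastically largest, and it gives the best OSCR curve over all codes and scorers. The proof needs only the first-order conditions at a minimizer and one inequality for densities on the line.

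\textbf{Limitations and future work.}
The bound \eqref{eq:main} is attained only at $C=2d$, so it does not identify the best code for other class counts. Theorem~\ref{thm:osr} assumes Gaussian features with a common isotropic covariance. It concerns OSCR, and makes no claim about AUROC or about the features of trained networks. We do not prove the analogue of Theorem~\ref{thm:main} on a single sphere, which would cover the normalized route of \cite{sm}. Finally, the limit $t\to0$ loses strictness, so we do not claim that the cube is the only extremizer in Corollary~\ref{cor:iso}.

\appendix

%% ============================================================
\section{Full Proof of Lemma~\ref{lem:moments}}\label{app:moments}

Let $u_1,\dots,u_n$ be the distinct vectors of a code, and let $t>0$. The polyhedron $P$ contains the centered ball of radius $t$, so $F_u(t)>0$. Let $\gamma_j$ be the standard Gaussian measure on $u_j^\perp$, and put
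\[
E_j:=P\cap\{z:\langle u_j,z\rangle=t\}.
\]

\textbf{Facets and differentiability.}
We have
\[
E_j-tu_j=t\cdot\bigl\{w\in u_j^\perp:\langle u_k,w\rangle\le1-\langle u_k,u_j\rangle\text{ for all }k\ne j\bigr\}.
\]
The set in braces is a fixed polyhedron with $0$ in its relative interior. Hence $E_j$ is a facet, and its mass
\[
\int_{E_j}\phi_d=\phi(t)\,\gamma_j(E_j-tu_j)
\]
is positive and continuous in $t$. Almost surely, $M_u$ is attained at a unique $j\le n$. Conditioning on $\langle u_j,g\rangle$ shows that $M_u$ has density $\sum_j\int_{E_j}\phi_d$ on $(0,\infty)$. So $F_u$ is continuously differentiable there, with this derivative.

\textbf{Marginals.}
The variable $X_j$ has density
\[
\rho_j(x)=\frac{\phi(x)}{F_u(t)}\int\mathbf 1_P(xu_j+w)\,d\gamma_j(w).
\]
Pr\'ekopa's theorem \cite{prekopa} states that marginals of log-concave functions are log-concave. It shows that $\rho_j/\phi$ is log-concave. Moreover, $\rho_j=0$ on $(t,\infty)$, and
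\[
a_j=\rho_j(t)=\frac1{F_u(t)}\int_{E_j}\phi_d>0 .
\]
Thus $\rho_j$ is $t$-admissible, and the first identity in \eqref{eq:moments} holds.

\textbf{Stationarity.}
Now let $u$ be a minimizer. Fix $j$ and a unit vector $e\perp u_j$. Replace every copy of $u_j$ in the code by $(u_j+\epsilon e)/\sqrt{1+\epsilon^2}$. Let $Q$ be the intersection of the other $n-1$ half-spaces. The new value of $F_u(t)$ is
\[
\int\!\int_{-\infty}^{\,t\sqrt{1+\epsilon^2}-\epsilon\langle e,w\rangle}\mathbf 1_Q(xu_j+w)\,\phi(x)\,dx\,d\gamma_j(w).
\]
The $n$ bounding hyperplanes are distinct, so $tu_j+w\notin\partial Q$ for $\gamma_j$-almost every $w$. For $|\epsilon|\le1$, the difference quotients of the inner integral are bounded by $t+\|w\|$. By dominated convergence, the derivative at $\epsilon=0$ exists and equals $-\int_{E_j}\langle e,z\rangle\phi_d$. It vanishes by minimality. Since $e$ was arbitrary and $\langle u_j,z\rangle=t$ on $E_j$,
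\begin{equation}\label{eq:centroid}
\int_{E_j}z\,\phi_d=t\,u_j\int_{E_j}\phi_d .
\end{equation}

\textbf{Moments.}
The divergence theorem applies on $P$ even when $P$ is unbounded, because of the Gaussian decay. Apply it to $\phi_d$ and to $z\phi_d$, using $\nabla\phi_d=-z\phi_d$:
\[
-\int_Pz\,\phi_d=\sum_ju_j\int_{E_j}\phi_d,\qquad
\int_P(I-zz^\top)\,\phi_d=\sum_j\Bigl(\int_{E_j}z\,\phi_d\Bigr)u_j^\top .
\]
Insert \eqref{eq:centroid} and divide by $F_u(t)$. This gives the other two identities in \eqref{eq:moments}. \qed

%% ============================================================
\section{Full Proof of Lemma~\ref{lem:endpoint}}\label{app:endpoint}

We first record three facts about a tilted normal density on a symmetric interval.

\begin{lemma}[Tilted truncated normals]\label{lem:var}
Let $V$ have density $\varrho$ proportional to $e^{\theta y}\phi(y)$ on $[-T,T]$, where $T>0$ and $\theta\in\R$. Put
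\[
\mu:=\E V,\qquad \mu_1:=\frac{\E[(T^2-V^2)V]}{\E[T^2-V^2]} .
\]
\begin{enumerate}[label=(\alph*),leftmargin=1.8em,itemsep=1pt]
\item The numbers $\theta$, $\mu_1$ and $\mu-\mu_1$ are all positive, all zero, or all negative.
\item $\E V^2\ge v_0(T)$.
\item $\Var V\le v_0(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $\theta=0$ is immediate, and reflection reduces the rest to $\theta>0$.

(a) The conditional mean $\E[V\mid|V|]=|V|\tanh(\theta|V|)$ is positive almost surely, so $\mu_1>0$. It is strictly increasing in $|V|$, while $T^2-V^2$ is strictly decreasing in $|V|$. Their covariance is therefore negative, which says that $\mu_1<\mu$.

(b) The density of $|V|$ on $[0,T]$ is proportional to $\cosh(\theta y)\phi(y)$, and the factor $\cosh(\theta y)$ is increasing.

(c) The derivative of $\Var V$ in $\theta$ is $\E(V-\mu)^3$, so it suffices to show that this is nonpositive. For $s>0$ put $D(s):=\varrho(\mu+s)-\varrho(\mu-s)$. Then $\int_0^\infty sD(s)\,ds=0$.

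Since $\mu>0$, the function $D$ is negative on $(T-\mu,T+\mu)$ and zero beyond. On $(0,T-\mu)$ we have $\varrho(\mu+s)/\varrho(\mu-s)=e^{2s(\theta-\mu)}$. So $D$ has constant sign there, and the vanishing integral forces this sign to be positive. Hence
\[
\E(V-\mu)^3=\int_0^\infty s\,\bigl(s^2-(T-\mu)^2\bigr)D(s)\,ds\le0. \qedhere
\]
\end{proof}

Fix $t>0$. For a $t$-admissible density $\rho$, write $a:=\rho(t)$ and $m:=\E X$, and define
\[
J(\rho):=\E[X(X+t)]+\frac{a_0v_0}{a}.
\]
Inequality \eqref{eq:endpoint} says that $J(\rho)\ge2v_0$. Note that $J(\rho_0)=2v_0$.

For $b\in\R$ and $r\in[-\infty,t)$, let $\rho_{b,r}$ be the density proportional to $e^{bx}\phi(x)$ on $[r,t]$. It is $t$-admissible, $\rho_0=\rho_{0,-t}$, and
\begin{equation}\label{eq:Z}
\frac1{\rho_{b,r}(t)}=\int_r^te^{b(x-t)}\,\frac{\phi(x)}{\phi(t)}\,dx .
\end{equation}
This quantity and the moments of $\rho_{b,r}$ are continuous on $\R\times[-\infty,t)$.

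\medskip
\textbf{Step 1: Reduction to the family $\rho_{b,r}$.}
Let $\rho$ be $t$-admissible. For each $r$, the integral \eqref{eq:Z} decreases strictly from $\infty$ to $0$ as $b$ runs over $\R$. So there is a unique $b(r)$, continuous in $r$, for which $\rho^r:=\rho_{b(r),r}$ satisfies $\rho^r(t)=a$.

On $[r,t]$, the function $\log(\rho/\rho^r)$ is concave, with the value $-\infty$ allowed, and it vanishes at $t$. The set where it is nonnegative is therefore an interval with endpoints $x_r\in[r,t]$ and $t$. Thus
\begin{equation}\label{eq:signs}
\rho\ge\rho^r\text{ on }(-\infty,r),\qquad \rho\le\rho^r\text{ on }(r,x_r),\qquad \rho\ge\rho^r\text{ on }(x_r,t).
\end{equation}

Suppose that $\rho$ is not almost everywhere equal to $\rho^{-\infty}$. Then $x_{-\infty}$ is finite, and $\int(x-x_{-\infty})(\rho-\rho^{-\infty})\,dx>0$. So the mean of $\rho^{-\infty}$ is less than $m$. As $r\to t$, the mean of $\rho^r$ tends to $t>m$. Hence some finite $r$ gives $\rho^r$ the mean $m$. For this $r$, \eqref{eq:signs} yields
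\[
J(\rho)-J(\rho^r)=\int x^2(\rho-\rho^r)\,dx=\int(x-r)(x-x_r)(\rho-\rho^r)\,dx\ge0,
\]
with equality only if $\rho=\rho^r$ almost everywhere.

It therefore suffices to show that $\rho_0$ is the unique minimizer of $J$ in the family $\rho_{b,r}$.

\medskip
\textbf{Step 2: A minimizer exists.}
Consider the nonempty set of parameters $(b,r)$ with $J\le2v_0$. On this set,
\[
m(m+t)\le\E[X(X+t)]\le2v_0<2t^2 .
\]
So $r<m\le t-\epsilon_0$ for some $\epsilon_0>0$ that depends only on $t$.

The mean of $\rho_{b,r}$ is at least that of $\rho_{b,-\infty}$, which tends to $t$ as $b\to\infty$. Hence $b$ is bounded above. Since $x(x+t)\ge-t^2/4$, the quantity $1/a$ is also bounded above. By \eqref{eq:Z} and $r\le t-\epsilon_0$, this bounds $b$ below.

The set is thus contained in a compact subset of $\R\times[-\infty,t)$, and $J$ attains its minimum.

\medskip
\textbf{Step 3: First-order conditions.}
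For given $(b,r)$, put
\[
\lambda:=\E[X(X+t)]-\frac{a_0v_0}a,\qquad q(x):=x(x+t)-\lambda .
\]
Let $w$ be the integrand in \eqref{eq:Z}. Then
\[
J=\frac{\int_r^tx(x+t)\,w\,dx}{\int_r^tw\,dx}+a_0v_0\int_r^tw\,dx .
\]
For finite $r$, differentiation gives
\[
\partial_rJ=-q(r)\,\rho_{b,r}(r),\qquad \partial_bJ=-\E[(t-X)\,q(X)] .
\]
For fixed $b$, the number $\lambda$ stays bounded as $r\to-\infty$. Hence $\partial_rJ<0$ for all sufficiently negative $r$, and no minimizer has $r=-\infty$.

Fix a minimizer $(b,r)$, and let $X$ have density $\rho:=\rho_{b,r}$. Both partial derivatives vanish. So $r$ is a root of $q$, and the other root is
\[
\delta:=-t-r .
\]
Thus $q(x)=(x-r)(x-\delta)$ and $\lambda=\delta(t+\delta)$. The definition of $\lambda$ and the equation $\partial_bJ=0$ now read
\begin{align}
\E[(X-r)(X-\delta)]&=a_0v_0/a,\label{eq:E1}\\
\E[(t-X)(X-r)(X-\delta)]&=0.\label{eq:E2}
\end{align}

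The interval $[r,t]$ has midpoint $-\delta/2$ and half-length $T:=t+\delta/2$. So $V:=X+\delta/2$ is as in Lemma~\ref{lem:var}, with $\theta=b+\delta/2$, and $(t-X)(X-r)=T^2-V^2$. Equation \eqref{eq:E2} says that $\mu_1=3\delta/2$, and then $\mu-\mu_1=m-\delta$. By Lemma~\ref{lem:var}(a), exactly one of the following holds:
\[
0<\delta<m,\qquad m<\delta<0,\qquad \delta=\theta=0 .
\]

\textbf{Step 4: The case $0<\delta<m$ is impossible.}
Here $r<-t$. Conditionally on $|X|\le t$, the second moment of $X$ is at least $v_0(t)$, by Lemma~\ref{lem:var}(b) applied on $[-t,t]$. On the complementary event, $X^2>t^2>v_0$. Hence $\E X^2\ge v_0$. Since $\delta<m<t$,
\[
J=2\,\E[X(X+t)]-\lambda\ \ge\ 2v_0+2t\delta-\delta(t+\delta)=2v_0+\delta(t-\delta)>2v_0 .
\]
This contradicts minimality.

\medskip
\textbf{Step 5: The case $m<\delta<0$ is impossible.}
Here $-t<r<m$ and $T<t$. By \eqref{eq:E1} and Lemma~\ref{lem:var}(c),
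\[
\frac{a_0(t)\,v_0(t)}a=\Var X+(m-r)(m-\delta)<\Var X\le v_0(T)\le v_0(t).
\]
Therefore $a>a_0$.

The mean of $\rho_{b,r}$ is increasing in $b$, and it is positive at $b=0$ because $r>-t$. Since $m<0$, we must have $b<0$. For $x\in[r,t]$ it follows that
\[
\frac{\rho(x)}{\rho_0(x)}=\frac a{a_0}\,e^{b(x-t)}>1,
\]
while $\rho=0\le\rho_0$ to the left of $r$. As $\rho_0$ has mean zero,
\[
m=\int(x-r)(\rho-\rho_0)\,dx\ge0,
\]
which contradicts $m<0$.

\medskip
Only the case $\delta=\theta=0$ remains, and it gives $r=-t$ and $b=0$. So $\rho_0$ is the unique minimizer in the family. Together with Step~1, this proves \eqref{eq:endpoint} and its equality statement. \qed

%% ============================================================
\end{document}
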